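# A PRODUCT LAW FOR PILOTS: THE COST OF FINDING WHICH GAUSSIAN VARIABLES TO OBSERVE TOGETHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An isolated Gaussian direction of variance $\varepsilon$ costs order $\varepsilon^{-2}$ instances unless its variables are observed together. A natural remedy is to let a pilot decide what to co-observe. We determine how far this remedy goes when every instance, including those of the pilot, reveals at most $k$ of $m$ blocks. A study runs in waves of sizes $n_1,\dots,n_r$, each designed from the earlier data. It must learn every Gaussian with spectrum in $[1/\kappa,1]$ whose best design has cost polynomial in the dimension. Up to a factor polynomial in the dimension per wave, this is possible exactly when
$$n_1n_2\cdots n_r\ \gtrsim\ \min\Big\{\kappa^2,\binom mk\Big\}.$$
We prove sufficiency for every block size, and necessity for blocks of at least $\min\{k,m-k\}$ coordinates. For scalar variables we prove that the threshold $\kappa^2$ is necessary when patterns are plentiful. With $\Theta(\log^2\kappa)$ variables, half of them observed per instance, $r$ waves cost $\kappa^{2/r}$ up to logarithmic factors, although the best design has polylogarithmic cost. For $\kappa$ polynomial in the dimension, a polynomial-time learner cannot lower the exponent in $\kappa^2$ with any number of waves, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

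## 1 INTRODUCTION

*Beyond Coverage* (Anonymous, 2027) shows that marginal and pairwise observation counts do not determine the cost of learning a Gaussian joint. Its Theorem 2 prices an isolated variance $\varepsilon$ at $O(1)$ instances if some observation pattern contains the direction's support, and at $\Omega(\varepsilon^{-2})$ otherwise. The paper advises evaluating an information operator from a pilot and co-observing the low-variance supports.

That paper's pilot is completely observed, and its theory concerns fixed designs. But a limit on what one instance can reveal often binds the pilot too. The supports must then be found from the same partial observations that make them hard to see.

> How much of the inverse-square cost can be saved by choosing what to co-observe from partially observed data? (Q)

In the worst case, the cost can be factored across waves, and the product of the factors does not fall. Suppose many variables share a set of latent factors and carry noise of very different sizes. An instance shows only a few factor-free contrasts, and each involves nearly all the observed variables. The noisiest variable in the pattern therefore hides the others. A wave of $n$ instances identifies the noisiest variables, but cannot tell apart those whose noise variance is below $n^{-1/2}$ times theirs. The next wave drops the noisy variables and meets the same problem one scale down. Crossing a range $\kappa$ of variances requires $\sqrt{n_1}\cdots\sqrt{n_r}\gtrsim\kappa$.

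**Contributions.** The main result is the lower bound of Theorem 1, which holds for every estimator and every rule for choosing patterns. Theorem 2 shows that every split of the product is attainable, up to polynomial factors in the dimension, even with coverage fixed in advance. Theorem 3 shows that the gain from waves cannot in general be obtained in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Section 4 derives the cost $\kappa^{2/r}$ for scalar variables and a lower bound for pilots that only have to recommend a design.

## 2 Related Work

**Fixed designs.** We take the information operator and the one-direction $\varepsilon^{-2}$ bound from Anonymous (2027). That bound no longer applies once the support is covered, so it does not limit a study that searches for the support. Theorem 1 does.

**Pilots and adaptive acquisition.** Split questionnaires can be designed from a pilot (Adigüzel & Wedel, 2008). Adaptive choice of variables has been studied for covariance estimation (Pavez & Ortega, 2018), correlation detection (Castro et al., 2014) and graph selection (Dasarathy et al., 2016). For label queries, Chaudhuri et al. (2015) show that two stages attain the optimal leading likelihood risk. They ask whether a better first stage can reduce the cost of ill-conditioning. We answer the analogous question for co-observation.

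**Rounds of adaptivity.** Doubly logarithmically many rounds suffice in batched bandits (Perchet et al., 2016). Chen et al. (2026) give round–sample trade-offs for Gaussian quantum states. We know of no earlier matching bounds for choosing which coordinates of a Gaussian to observe.

**Techniques we borrow.** Nested random sets, revealed one per round, come from parallel lower bounds (Karp et al., 1988; Balkanski & Singer, 2018). Our task is to realise them in one Gaussian that is cheap for the right design and loses nothing in the exponent of $\kappa$. The upper bound combines recursive preconditioning (Kamath et al., 2019) with barycentric spanners (Awerbuch & Kleinberg, 2008). Its $\binom mk$ branch adapts the sampling argument of Clarkson (1995) and Kane et al. (2017). Theorem 3 adapts a set-cover idea that Foster et al. (2016) used for online sparse regression.

## 3 Approach: designs chosen in waves

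### 3.1 Waves, accuracy and oracle cost

The joint vector $a\sim\mathcal N(0,\Sigma)$ has $m$ blocks of $d$ coordinates. Put $D=md$ and $p=D(D+1)/2$. A *pattern* $S$ is a set of at most $k$ blocks, where $3\le k<m$. An instance with pattern $S$ reveals $a_S$ from a fresh draw. Extra blocks can be ignored, so the proofs take $|S|=k$. Write
$$N=\binom mk,\qquad \ell=\frac{\log N}{\log D}\le\min\{k,m-k\}.$$

A *study* has wave sizes $n_1,\dots,n_r\ge1$, fixed in advance. Wave $j$ chooses the patterns of at most $n_j$ instances, using earlier waves and private randomness, and then observes them. The study ends with an estimate $\widehat\Sigma$. A fixed design is the case $r=1$.

For symmetric $E$ and $Q\succ0$, let $\|E\|_Q=\|Q^{-1/2}EQ^{-1/2}\|_F$, and let $E_S$ be the principal submatrix on $S$. An estimate is *accurate* if $\|\widehat\Sigma-\Sigma\|_\Sigma\le1/4$. A study *learns* a class if it is accurate with probability at least $3/4$ at every member.

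A distribution $\pi$ on patterns has the per-instance information operator $\mathcal M_\pi$ of Anonymous (2027):
$$\langle\Gamma,\mathcal M_\pi\Gamma\rangle=\sum_S\pi_S\|E_S\|_{\Sigma_S}^2,\qquad E=\Sigma^{1/2}\Gamma\Sigma^{1/2}.\tag{1}$$
The *oracle cost* is $\Phi(\Sigma)=\inf_\pi\operatorname{tr}(\mathcal M_\pi^{-1})$. By that paper's Theorem 3, $\Phi/(2n)$ is the leading predictive KL of the best design with $n$ instances. Define
$$\mathcal C(\kappa,\phi)=\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq I,\ \Phi(\Sigma)\le\phi\},\qquad \phi_0=p\binom{m-k+2}{2}\le D^4 .$$
Every member of $\mathcal C(\kappa,\phi_0)$ has a good design, however large $\kappa$ is.

### 3.2 Wave sizes must multiply to the cost of a fixed design

**Theorem 1** (The product law)**.** There is an absolute constant $C$ with the following property. Suppose a study with wave sizes $n_1,\dots,n_r$ learns $\mathcal C(\kappa,\phi_0)$.

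**(i)** If $d\ge\ell$, then
$$\prod_{j=1}^r\big(D^Cn_j\big)\ \ge\ \min\{\kappa^2,N\}.$$

**(ii)** For every $d\ge1$ and $\theta\in(0,1]$,
$$\prod_{j=1}^r\big(D^{C/\theta}n_j\big)\ \ge\ \min\Big\{\kappa^2,\ N^{\,1-\theta-Cr/(\theta\sqrt\ell)}\Big\}.$$

The hard covariances are factor models $GG^\top+\Delta$ with $(k-2)d$ factors and diagonal noise $\Delta$. The noise shrinks along a hidden chain of block sets $T_1\supset\dots\supset T_r$, and vanishes on $k-2$ *hub* blocks in $T_r$. Given the hubs, all other blocks are independent, so a good design observes the hubs and two further blocks. The bound holds even if the study is told $G$.

Proof idea: a pattern chosen without knowing $T_j$ is unlikely to contain a nearly factor-free contrast supported inside $T_j$. Wave $j$ can then be simulated with the noise on $T_j$ set to zero, so it reveals nothing about $T_{j+1}$. Proof in Appendix A.

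### 3.3 Every split of the product is attainable

**Theorem 2** (Matching studies)**.** Let $d\ge1$, $\phi\ge1$ and $\eta\in(0,1]$. Let $g_1,\dots,g_r\ge2$ satisfy $\prod_jg_j\ge\min\{\kappa^2,N\}$. There is a study with
$$n_j=O\big(D^{10}\,\phi\,\eta^{-2}g_j\big)$$
that attains $\|\widehat\Sigma-\Sigma\|_\Sigma\le\eta$ with probability at least $3/4$ at every $\Sigma\in\mathcal C(\kappa,\phi)$. It uses at most $m$ of the waves. Its running time is unrestricted.

Proof idea: $p$ well-chosen patterns control the error on all patterns. Wave $j$ either resolves variances $\sqrt{g_j}$ times smaller than before, or divides the number of unresolved patterns by $g_j$. Proof in Appendix B.

**Remark.** The gain needs no adaptation of coverage. Given a wave of at most $n$ instances, add two-block instances until every pairwise count is $n$. Then add one-block instances until every marginal count is $mn$. The padded wave has at most $2m^2n$ instances, and its coverage does not depend on the data.

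### 3.4 In polynomial time, waves do not lower the exponent

A *polynomial-time study* is a randomised algorithm that is given $D$ and $k$ and runs in time polynomial in $D$. It reads observations rounded to polynomially many bits and returns a rational matrix. It may adapt after every instance.

**Theorem 3** (Efficient studies pay the inverse square)**.** Let $d=1$, fix an integer $\beta\ge3$, and put $\kappa=D^{2\beta}$. If a polynomial-time study learns $\mathcal C(\kappa,D^9)$ from $\kappa^2/D^{10}$ instances for all $D$ and $k$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. A fixed design of pairs learns this class in polynomial time from $O(\kappa^2D^4)$ instances.

Theorem 2 learns the same class from $O(D^{20})$ instances for every $\beta$. So the gap between efficient and unrestricted studies exceeds any fixed polynomial as $\beta$ grows. Proof in Appendix C.

## 4 Consequences and analysis

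### 4.1 With $r$ waves the cost is $\kappa^{2/r}$

**Corollary 4** (The exponent for scalar variables)**.** Let $d=1$, $m=2\lceil\log^2\kappa\rceil$ and $k=m/2$, with $\kappa$ sufficiently large. Uniformly in $r$, the least total size of a study with at most $r$ waves that learns $\mathcal C(\kappa,\phi_0)$ is
$$\kappa^{2/r}(\log\kappa)^{\pm O(1)}.$$
In particular, polylogarithmic cost takes $\Theta(\log\kappa/\log\log\kappa)$ waves.

*Proof.* For the upper bound, take $g_j=\max\{2,\kappa^{2/r}\}$ in Theorem 2. If $r\ge\log\kappa/\log m$, then $\kappa^{2/r}\le m^2$ and the lower bound is trivial. Otherwise apply Theorem 1(ii) with $\theta=1/4$. Since $N\ge2^{m/2}$, we have $r/\sqrt\ell=O(1/\sqrt{\log m})$. For large $\kappa$ the second term of the minimum is therefore at least $N^{1/2}\ge\kappa^2$. Some wave then has size at least $\kappa^{2/r}m^{-4C}$. □

Here one pilot lowers the total cost from about $\kappa^2$ to about $\kappa$, and no further. The oracle cost is $O(\log^8\kappa)$.

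The effect also appears when instances are nearly complete. Fix $r$ and $\beta$, and let $d=1$ and $\kappa=D^\beta$. If $m-k$ is a sufficiently large constant, Theorem 1(ii) with $\theta=1/4$ gives the threshold $\kappa^2$ for all large $D$. In that case $\phi_0=O(p)$, the order of the cost under complete observation.

### 4.2 Recommending a design obeys the same law

**Corollary 5** (Pilots that only choose)**.** Suppose a pilot with wave sizes $n_1,\dots,n_{r-1}$ outputs a distribution $\pi$ on patterns. Suppose that at every $\Sigma\in\mathcal C(\kappa,\phi_0)$ it achieves $\operatorname{tr}(\mathcal M_\pi^{-1})\le n_r$ with probability at least $3/4$. Then $n_1,\dots,n_r$ satisfy the conclusions of Theorem 1.

For example, let $d\ge\ell$ and $\kappa^2\le N$. A one-wave pilot needs $\kappa^2/D^{O(1)}$ instances to come within a polynomial factor of the best design. Up to dimension factors, that is the cost of learning the whole joint from pairs.

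By contrast, $O(D)$ complete instances give $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$ with high probability, which determines every $\operatorname{tr}(\mathcal M_\pi^{-1})$ within a factor $16$. A worst-case guarantee for small pilots thus cannot be extended from complete instances to partial ones. Proof in Appendix A.6.

### 4.3 Scope

The results are worst-case statements about centred Gaussians, coordinate blocks and wave sizes fixed in advance. They determine exponents of $\kappa$ and $N$. The dimension factors are large and unoptimised (the proof gives $C=200$), so the bounds say nothing numerical about the four-block experiments of Anonymous (2027). When $d<\ell$ and the second term in Theorem 1(ii) is the smaller one, the upper and lower bounds need not match.

## 5 CONCLUSION

Co-observing the right variables removes the inverse-square cost, but finding them from partial observations brings it back as a constraint on the product of the wave sizes. In the regimes above, that constraint is both necessary and sufficient up to dimension factors. An acquisition protocol should therefore state how its pilot was observed and how often its design can be revised.

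## References

F. Adigüzel and M. Wedel. Split questionnaire design for massive surveys. *Journal of Marketing Research*, 45, 2008.

Anonymous. Beyond coverage: Which observations share an instance decides what a joint model can learn. Under review at ICLR, 2027.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

R. Castro, G. Lugosi and P.-A. Savalle. Detection of correlations with adaptive sensing. *IEEE Transactions on Information Theory*, 60, 2014.

K. Chaudhuri, S. Kakade, P. Netrapalli and S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. *NeurIPS*, 2015.

S. Chen, W. Gong, Q. Ye and Z. Zhang. The log log jam in Gaussian state tomography. arXiv:2607.12983, 2026.

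K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

G. Dasarathy, A. Singh, M.-F. Balcan and J. H. Park. Active learning algorithms for graphical model selection. *AISTATS*, 2016.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

D. Foster, S. Kale and H. Karloff. Online sparse linear regression. *COLT*, 2016.

M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

R. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36, 1988.

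E. Pavez and A. Ortega. Active covariance estimation by random sub-sampling of variables. *ICASSP*, 2018.

V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44, 2016.

S. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 7, 1991.

# A Proofs for the product law

This appendix proves Theorem 1 and Corollary 5. Throughout, $D\ge4$, and $\|\cdot\|$ is the Euclidean or operator norm.

## A.1 Relative norms and two covariance bounds

We use four facts.

- **(F1)** If $Q\preceq cQ'$, then $\|E\|_{Q'}\le c\|E\|_Q$.
- **(F2)** If $W$ has full row rank, then $\|WEW^\top\|_{WQW^\top}\le\|E\|_Q$, with equality for invertible $W$.
- **(F3)** If $\|E\|_Q\le\delta$, then $-\delta Q\preceq E\preceq\delta Q$. Hence no estimate is accurate for two covariances under which some contrast's variances differ by a factor of at least two.
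- **(F4)** If $E\succeq0$, then $\mathrm{KL}(\mathcal N(0,Q)\,\|\,\mathcal N(0,Q+E))\le\|E\|_Q^2/4$.

The first two follow from $\|U\Gamma U^\top\|_F\le\|U\|^2\|\Gamma\|_F$, with $U=Q'^{-1/2}Q^{1/2}$ and $U=(WQW^\top)^{-1/2}WQ^{1/2}$ respectively. The third holds because the operator norm is at most the Frobenius norm. The fourth sums $\frac12[\log(1+x)-x/(1+x)]\le x^2/4$ over the eigenvalues $x\ge0$ of $Q^{-1/2}EQ^{-1/2}$.

**Lemma A.1** (Sparse contrasts give a good design)**.** Let $L$ be invertible, and let $\Omega=L\Sigma L^\top$ have condition number at most $\chi$. Suppose that any two rows of $L$ are both supported in one of $K$ given patterns. Then $\Phi(\Sigma)\le pK\chi^2$.

*Proof.* Put $F=LEL^\top$, and let $I(S)$ index the rows supported in $S$. By (F2) and (F1), $\|E_S\|_{\Sigma_S}\ge\|F_{I(S)}\|_F/\lambda_{\max}(\Omega)$. The $K$ submatrices $F_{I(S)}$ cover every entry of $F$, so
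$$\sum_S\|E_S\|_{\Sigma_S}^2\ge\frac{\|F\|_F^2}{\lambda_{\max}(\Omega)^2}\ge\frac{\|F\|_\Omega^2}{\chi^2}=\frac{\|E\|_\Sigma^2}{\chi^2}.$$
The uniform distribution on these patterns therefore has $\mathcal M_\pi\succeq I/(K\chi^2)$. □

**Lemma A.2** (Noise outside a well-conditioned set)**.** Let $R\subseteq S$ be sets of blocks, $\|G\|\le1$ and $\rho,\tau\in(0,1]$. Suppose $\|G^\top x\|\ge\rho\|x\|$ for all $x$ supported on $R$. Let $\Delta\succeq0$ be diagonal, with entries at least $\tau$ on $S\setminus R$. Then $(GG^\top+\Delta)_S\succeq(\tau\rho^2/3)I$.

*Proof.* Write $x=x'+x''$, supported on $R$ and $S\setminus R$ respectively. Then $\rho\|x'\|\le\|G^\top x\|+\|x''\|$. Hence
$$\|x\|^2\le3\rho^{-2}\big(\|G^\top x\|^2+\|x''\|^2\big)\le3\rho^{-2}\tau^{-1}\,x^\top(GG^\top+\Delta)x.\qquad\square$$

## A.2 Parameters

Fix $\theta\in(0,1]$, taking $\theta=1$ for part (i). Put
$$h=k-2,\quad s=\lceil\theta\ell/d\rceil,\quad q=h-s,\quad t_*=2d+\lceil\sqrt\ell\rceil,$$
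$$\gamma=D^{-10/\theta},\qquad J=\min\{D^{s+2},\gamma^{-3t_*}\}.$$
We will show that no study learns $\mathcal C(\kappa,\phi_0)$ when both
$$\prod_j(\gamma^{-20}n_j)\le\kappa^2\tag{2}$$
and
$$D^{s+2}\prod_j(20D^2Jn_j)\le N.\tag{3}$$

This implies Theorem 1 with $C=200$, as follows. The left side of (2) is $\prod_j(D^{200/\theta}n_j)$. In part (i), $s=1$ and $J\le D^3$, so the left side of (3) is at most $\prod_j(D^{11}n_j)$.

In part (ii), either $d\ge\sqrt\ell$ and $s\le\sqrt\ell+1$, or $d<\sqrt\ell$ and $t_*\le3\sqrt\ell+1$. In both cases $J\le D^{(90\sqrt\ell+30)/\theta}$. Also $D^{s+2}\le D^3N^\theta$ and $D^{\sqrt\ell}=N^{1/\sqrt\ell}$. The left side of (3) is thus at most
$$N^{\theta+90r/(\theta\sqrt\ell)}\prod_j(D^{38/\theta}n_j).$$
So a violation of either part of the theorem implies (2) and (3).

Assume (2) and (3) from now on. Since $N\le D^k$ and $N\le2^D$, condition (3) gives $q\ge1$ and $r\le D$.

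## A.3 Random loadings have few weak contrasts

Let $G=Z/(10D)$, where $Z$ is a $D\times hd$ matrix of independent standard normals. The next lemma is a crude form of the small-singular-value estimates of Szarek (1991).

**Lemma A.3.** Let $G'$ consist of $n$ fixed rows of $G$. Let $t\ge1$ and $u=hd-n+t\ge1$. The probability that $\|G'^\top x\|\le\gamma\|x\|$ holds throughout some $t$-dimensional subspace is at most $D^{-5tu/\theta}$.

*Proof.* Take an $n\times t$ basis matrix of such a subspace, and multiply it by the inverse of a $t\times t$ submatrix of largest absolute determinant. The new basis matrix is the identity on $t$ selected rows. By Cramer's rule, all its entries are at most one in absolute value. So each selected row of $G'$ lies within $\gamma\sqrt D$ of the span of the $n-t$ unselected rows.

That span has codimension at least $u$. A standard Gaussian vector lies within distance $y$ of a fixed subspace of codimension at least $u$ with probability at most $y^u$. Condition on the unselected rows, and sum over at most $D^t$ selections. The probability is at most
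$$D^t(10D^{3/2}\gamma)^{tu}\le(D^5\gamma)^{tu}\le D^{-5tu/\theta}.\qquad\square$$

Call $G$ *good* if it has three properties.

- **(G1)** $\|G\|^2\le1/2$, and every square submatrix is invertible.
- **(G2)** $\|G^\top x\|>\gamma\|x\|$ for every nonzero $x$ supported on at most $q$ blocks.
- **(G3)** For every pattern $S$, fewer than $t_*$ eigenvalues of $(GG^\top)_S$ are at most $\gamma^2$.

Markov's inequality for $\|Z\|_F^2$ shows that (G1) fails with probability at most $1/50$.

For (G2), apply Lemma A.3 with $t=1$ and $u=sd+1$ to the $\binom mq\le N\binom kq\le D^{\ell+s+2}$ sets of $q$ blocks. Since $\ell\le sd/\theta$, the failure probability is at most $D^{\ell+s+2-5(sd+1)/\theta}\le D^{-6}$.

For (G3), take $t=t_*$ and $u=\lceil\sqrt\ell\rceil$. Then $tu\ge\ell+2$, and the failure probability is at most $D^{\ell-5(\ell+2)}\le D^{-10}$.

Call a set of blocks *weak* if it supports a unit vector $x$ with $\|G^\top x\|\le\gamma^3$.

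**Lemma A.4** (A pattern tests few supports)**.** Let $G$ be good. Every pattern $S$ has a list of at most $J$ sets of $q$ blocks such that, for every set $T$ of blocks, if $S\cap T$ is weak then $T$ contains a listed set.

*Proof.* By (G2), a weak set has more than $q$ blocks. So the $\binom kq\le D^{s+2}$ subsets of $S$ of size $q$ form a valid list. It remains to give a list of size at most $\gamma^{-3t_*}$.

Let $X$ be the set of unit vectors $x$ supported on $S$ with $\|G^\top x\|\le\gamma^3$. For $x\in X$, let $R(x)$ be its $q$ blocks of largest norm. Write $x=x'+x''$, with $x'$ the part on $R(x)$. By (G1) and (G2),
$$\gamma(1-\|x''\|)\le\|G^\top x'\|\le\gamma^3+\|x''\|.$$
Thus $\|x''\|\ge3\gamma/8$. Every block of $x$ in $R(x)$ therefore has norm at least $3\gamma/(8\sqrt m)>4\gamma^2$.

Let $V$ be the span of the eigenvectors of $(GG^\top)_S$ with eigenvalue at most $\gamma^2$. Then $\dim V<t_*$, and every $x\in X$ lies within $\gamma^2$ of $V$. Choose a maximal $Y\subseteq X$ with pairwise distances above $4\gamma^2$. Its projections onto $V$ lie in the unit ball and are more than $2\gamma^2$ apart. Comparing volumes gives $|Y|\le(1+\gamma^{-2})^{t_*}\le\gamma^{-3t_*}$.

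List $R(y)$ for each $y\in Y$. If $x\in X$ is supported on $S\cap T$, some $y\in Y$ has $\|x-y\|\le4\gamma^2$. Then $x$ is nonzero on every block of $R(y)$, so $R(y)\subseteq T$. □

## A.4 The hard family

**The chain.** Put $f(x)=\binom xq$ and $\Lambda_j=20DJn_j$. Starting from $m_0=m$, let $m_j$ be the largest integer with
$$f(m_j)\le f(m_{j-1})/\Lambda_j.\tag{4}$$
We claim that $k\le m_j<m_{j-1}$ and $f(m_j)\ge f(m_{j-1})/(D\Lambda_j)$. By (3),
$$\frac{f(m)}{f(k)}=\frac{N}{\binom{m-q}{s+2}}\ge\frac N{D^{s+2}}\ge\prod_i(D\Lambda_i).$$
If the claim holds before step $j$, then $f(m_{j-1})\ge D\Lambda_jf(k)$, so $m_j\ge k$. Also $m_j<m_{j-1}$, because $\Lambda_j>1$. Maximality of $m_j$ and $f(m_j+1)/f(m_j)\le D$ give the remaining inequality.

Let $T_0$ be the set of all blocks. Independently of $G$, draw each $T_j$ uniformly among the $m_j$-subsets of $T_{j-1}$. Let the hub set $A$ be the first $h$ blocks of $T_r$. Draw $b$ uniformly from $\{1,2\}$, independently of everything else.

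**The covariance.** Put $\tau_0=1/2$ and $\tau_j=\tau_{j-1}\gamma^7/\sqrt{n_j}$. Let $\Delta$ be diagonal, with entries

- $\tau_j$ on $T_j\setminus T_{j+1}$, for $0\le j<r$;
- $b\tau_r$ on $T_r\setminus A$;
- zero on $A$.

Set $\Sigma=GG^\top+\Delta$. Equivalently, $a=G\xi+\Delta^{1/2}z$ for independent standard normal vectors $\xi$ and $z$.

**Oracle cost.** Let $G_A$ and $G_i$ be the rows of $G$ in $A$ and in block $i$, and let $\Delta_i$ be the noise variance of block $i$. Almost surely $G_A$ is invertible. The contrasts
$$G_A^{-1}a_A=\xi,\qquad \Delta_i^{-1/2}\big(a_i-G_iG_A^{-1}a_A\big)=z_i\quad(i\notin A)\tag{5}$$
have identity covariance. Any two are supported in one pattern $A\cup\{i,i'\}$. Lemma A.1 gives $\Phi(\Sigma)\le\phi_0$.

For $i\in T_r\setminus A$, each coordinate of $a_i-G_iG_A^{-1}a_A$ has variance $b\tau_r$. By (F3), given $G$ and the chain, an estimate is accurate for at most one value of $b$.

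**Spectrum.** By Lemma A.3 with $t=u=1$, the smallest singular value of $G_A$ exceeds $\gamma$ except with probability $D^{-5}$. Suppose this holds and $G$ is good. Then $\Sigma\preceq I$. Lemma A.2, with $S=T_0$ and $R=A$, and condition (2) give
$$\lambda_{\min}(\Sigma)\ge\frac{\tau_r\gamma^2}3=\frac{\gamma^{7r+2}}{6\sqrt{n_1\cdots n_r}}\ge\frac{\gamma^{10r}}{\sqrt{n_1\cdots n_r}}\ge\frac1\kappa .$$
Adding the four failure probabilities,
$$\Pr\big(G\text{ is good and }\Sigma\in\mathcal C(\kappa,\phi_0)\big)\ge39/40.\tag{6}$$

## A.5 Each wave reveals at most one level

Fix a good $G$. Let $\Sigma^{(j)}$ be $\Sigma$ with the noise on $T_j$ set to zero. It depends only on $T_1,\dots,T_j$, and
$$0\preceq\Sigma-\Sigma^{(j)}\preceq2\tau_jI.$$
An instance of wave $j$ with pattern $S$ is a *hit* if $S\cap T_j$ is weak.

We compare three joint laws of the chain, $b$, the study's randomness and its data. They differ only in the covariance used for an instance of wave $j$:

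- the true law $\mathbb P$ uses $\Sigma$;
- the simulated law $\mathbb Q$ uses $\Sigma^{(j)}$;
- the intermediate law $\mathbb H$ uses $\Sigma$ for hits and $\Sigma^{(j)}$ otherwise.

**Hits are rare under $\mathbb Q$.** The waves before $j$ are generated from $T_1,\dots,T_{j-1}$ alone. Conditionally on these sets and on the patterns of wave $j$, the set $T_j$ is therefore still uniform. By (4), it contains a given set of $q$ blocks with probability at most $f(m_j)/f(m_{j-1})\le1/\Lambda_j$. By Lemma A.4,
$$\mathbb Q(\text{some hit})\le\sum_j\frac{n_jJ}{\Lambda_j}=\frac r{20D}\le\frac1{20}.$$
The laws $\mathbb Q$ and $\mathbb H$ can be coupled to agree until the first hit. Hence $\mathrm{TV}(\mathbb Q,\mathbb H)\le1/20$.

**Other instances carry little information.** Suppose an instance of wave $j$ is not a hit. Lemma A.2, with $R=S\cap T_j$, $\rho=\gamma^3$ and $\tau=\tau_{j-1}$, gives $\Sigma_S^{(j)}\succeq(\tau_{j-1}\gamma^6/3)I$. Therefore
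$$\big\|\Sigma_S-\Sigma_S^{(j)}\big\|_{\Sigma_S^{(j)}}\le\frac{6\sqrt D\,\tau_j}{\tau_{j-1}\gamma^6}=6\gamma\sqrt{D/n_j}.$$
By (F4), this instance contributes at most $9D\gamma^2/n_j$ to $\mathrm{KL}(\mathbb H\|\mathbb P)$. A hit contributes zero. The chain rule gives $\mathrm{KL}(\mathbb H\|\mathbb P)\le9D^2\gamma^2$, and Pinsker's inequality gives $\mathrm{TV}(\mathbb H,\mathbb P)<1/100$. Thus
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le0.06.\tag{7}$$

**The study fails.** Under $\mathbb Q$, the bit $b$ is independent of the chain and the estimate jointly. So the estimate is accurate with $\mathbb Q$-probability at most $1/2$, and with $\mathbb P$-probability at most $0.56$. Averaging over $G$, the success probability is at most $0.56+1/40<0.6$.

By (6), a study that learns $\mathcal C(\kappa,\phi_0)$ would succeed with probability at least $\frac34\cdot\frac{39}{40}>0.7$. This contradiction proves Theorem 1. □

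## A.6 Proof of Corollary 5

Assume (2) and (3), use the same family, and fix a good $G$. Under $\mathbb Q$, the recommended $\pi$ is independent of $T_r$ given $T_1,\dots,T_{r-1}$. The expected $\pi$-mass of patterns with $S\cap T_r$ weak is at most $J/\Lambda_r=1/(20Dn_r)$. With probability at least $0.95$, this mass is at most $1/(Dn_r)$.

Let $e$ be a coordinate vector in $T_r\setminus A$, and put $E=\tau_ree^\top$. By (5), that coordinate has conditional variance $b\tau_r$ given all the others. Hence $\|E\|_\Sigma=\tau_r\,e^\top\Sigma^{-1}e=1/b$.

Every pattern has $\|E_S\|_{\Sigma_S}\le\|E\|_\Sigma$ by (F2). If $S\cap T_r$ is not weak, then $\Sigma_S\succeq(\tau_{r-1}\gamma^6/3)I$, so $\|E_S\|_{\Sigma_S}\le3\gamma/\sqrt{n_r}$. On the event above, (1) gives
$$\lambda_{\min}(\mathcal M_\pi)\le\frac1{Dn_r}+\frac{36\gamma^2}{n_r}<\frac1{n_r},$$
and so $\operatorname{tr}(\mathcal M_\pi^{-1})>n_r$.

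The bound (7) also holds for the first $r-1$ waves. The pilot therefore succeeds with probability at most $0.05+0.06+1/40$. By (6), this contradicts its guarantee. □

# B Proofs for the matching studies

This appendix proves Theorem 2. Since $g_j\ge2$ and $N\le2^m$, we may discard all waves after the $m$-th. Put $\alpha=\eta/(4\sqrt\phi)$. Since $1/\lambda_{\min}(\mathcal M_\pi)\le\operatorname{tr}(\mathcal M_\pi^{-1})$, equation (1) gives
$$\|E\|_\Sigma^2\le\Phi(\Sigma)\max_S\|E_S\|_{\Sigma_S}^2 .$$
It therefore suffices to achieve
$$\|(\widehat\Sigma-\Sigma)_S\|_{\Sigma_S}\le4\alpha\quad\text{for every pattern }S.\tag{8}$$

## B.1 Measurements and spanning patterns

To *measure $S$ to accuracy* $\delta\le1$, take the sample second moment $\widehat C_S$ of $\nu=\lceil144D^2/\delta^2\rceil$ instances.

The singular values of a standard Gaussian $\nu\times n$ matrix, with $n\le\nu$, lie within $\sqrt n+x$ of $\sqrt\nu$ except with probability $2e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Taking $x=3\sqrt D$ gives
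$$\|\widehat C_S-\Sigma_S\|_{\Sigma_S}\le12D/\sqrt\nu\le\delta$$
except with probability $2e^{-9D/2}$.

Each pattern is measured at most once per wave, so there are at most $D2^D$ measurements. All of them meet their accuracy with probability at least $0.99$. If a step below cannot be carried out, the study returns $I$. This happens only after a measurement has failed.

**Lemma B.1** (Few patterns control the rest)**.** Any finite list of positive semidefinite quadratic forms $\psi_i$ on $\mathbb R^p$ has a sublist $\mathcal B$ of at most $p$ forms such that $\psi_i\le p^3\max_{i'\in\mathcal B}\psi_{i'}$ pointwise, for every $i$.

*Proof.* Write each form as a sum of at most $p$ squares of linear functionals. Among all these functionals, choose a basis of their span with largest absolute determinant. Let $\mathcal B$ be the forms that supply it. By Cramer's rule, every functional has coefficients in $[-1,1]$ in this basis. By Cauchy–Schwarz, its square is at most $p\sum_{i'\in\mathcal B}\psi_{i'}\le p^2\max_{i'\in\mathcal B}\psi_{i'}$. Summing at most $p$ squares proves the lemma. □

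We use $p^{3/2}\le D^3$ below.

## B.2 The case $\prod_jg_j\ge\kappa^2$

Put $\lambda_0=1$, $\lambda_j=\lambda_{j-1}/\sqrt{g_j}$ and $X_0=0$. We construct symmetric matrices $X_j$, for $j\ge1$, such that
$$\|(X_j-\Sigma)_S\|_{\Sigma_S+\lambda_jI}\le\alpha\quad\text{for every }S.\tag{9}$$
Before wave $j$, set $Q_S=(X_{j-1})_S+\lambda_{j-1}I$. Then
$$\tfrac12(\Sigma_S+\lambda_{j-1}I)\preceq Q_S\preceq2(\Sigma_S+\lambda_{j-1}I).\tag{10}$$
For $j=1$ this follows from $\Sigma\preceq I$. For later $j$ it follows from (9) and (F3).

Apply Lemma B.1 to the known forms $E\mapsto\|E_S\|_{Q_S}^2$. Measure each $S\in\mathcal B$ to accuracy $\delta_j=\alpha/(8D^3\sqrt{g_j})$. Choose $X_j$ with $\|(X_j)_S-\widehat C_S\|_{Q_S}\le2\delta_j$ for all $S\in\mathcal B$. Such a matrix exists, because $\Sigma$ qualifies by (10) and (F1).

The error $\|(X_j-\Sigma)_S\|_{Q_S}$ is at most $4\delta_j$ on $\mathcal B$, and hence at most $4D^3\delta_j$ on every pattern. Since $Q_S\preceq2\sqrt{g_j}(\Sigma_S+\lambda_jI)$, fact (F1) gives (9).

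At the end, $\lambda_r\le1/\kappa$, so $\Sigma_S+\lambda_rI\preceq2\Sigma_S$. Thus $\widehat\Sigma=X_r$ satisfies (8). Wave $j$ uses $O(pD^2/\delta_j^2)=O(D^{10}g_j/\alpha^2)$ instances.

## B.3 The case $\prod_jg_j\ge N$

All measurements now have accuracy $\delta=\alpha/(3D^3)$. Let $\mathcal V$ be the set of $X\succ0$ with $\|\widehat C_S-X_S\|_{X_S}\le\delta$ for every measurement so far. Call $S$ *resolved* if some $Y\succ0$ satisfies $\|X_S-Y\|_Y\le\alpha$ for all $X\in\mathcal V$. This property depends only on the data, and it persists as $\mathcal V$ shrinks.

Let $U_{j-1}$ be the set of unresolved patterns before wave $j$. If it is nonempty, the wave draws $w_j=\lceil10pg_j\rceil$ independent uniform members and measures the distinct ones.

For the analysis, put $\psi_S(E)=\|E_S\|_{\Sigma_S}^2$. Call $S$ *dominated* if $\psi_S\le p^3\max_T\psi_T$ pointwise, where $T$ ranges over the wave's draws. By Lemma B.1, among $w_j+1$ independent draws at most $p$ fail to be dominated by the others. By exchangeability, the expected undominated fraction of $U_{j-1}$ is at most $p/(w_j+1)\le1/(10g_j)$.

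Let $\mathcal G_j$ be the event that all measurements through wave $j$ meet their accuracy. On this event $\Sigma\in\mathcal V$. For $X\in\mathcal V$ and a measured $T$, fact (F3) gives $X_T\preceq2\Sigma_T$. By (F1) and the triangle inequality, $\|(X-\Sigma)_T\|_{\Sigma_T}\le3\delta$. Every dominated pattern is therefore resolved, with $Y=\Sigma_S$. It follows that
$$\mathbb E\big[|U_j|\mathbf 1_{\mathcal G_j}\big]\le\frac1{10g_j}\,\mathbb E\big[|U_{j-1}|\mathbf 1_{\mathcal G_{j-1}}\big],\qquad\text{so}\qquad\mathbb E\big[|U_r|\mathbf 1_{\mathcal G_r}\big]\le\frac1{10}.$$

With probability at least $0.89$, then, $\Sigma\in\mathcal V$ and every pattern is resolved. Return any $\widehat\Sigma\in\mathcal V$. For each $S$, both $\widehat\Sigma_S$ and $\Sigma_S$ lie within $\alpha$ of some $Y$ in the norm $\|\cdot\|_Y$, and $Y\preceq2\Sigma_S$. This gives (8). Wave $j$ uses $O(w_jD^2/\delta^2)=O(D^{10}g_j/\alpha^2)$ instances. □

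# C Proof for polynomial-time studies

This appendix proves Theorem 3.

**The upper bound.** Observe every pair $\nu=128D^2\kappa^2$ times, and estimate each entry by its sample moment. Each entry has variance at most $2/\nu$. Hence $\mathbb E\|\widehat\Sigma-\Sigma\|_\Sigma^2\le2\kappa^2D^2/\nu=1/64$, and Markov's inequality gives accuracy with probability $3/4$. Doubling $\nu$ leaves room for the rounding error.

**The instance.** Exact Cover by 3-Sets is NP-complete (Garey & Johnson, 1979). Take five disjoint copies of an instance, giving $3w$ elements in all, with $w\ge5$, and a family $\mathcal F$ of triples. In a yes instance, $w$ triples partition the elements. In a no instance, each copy needs an extra set, so any cover by members of $\mathcal F$ and singletons has at least $w+5$ sets.

Put $D=3w+|\mathcal F|+1\ge16$, $k=w+5$ and $\sigma=D^{2-\beta}$. For $b\in\{1,2\}$, define one variable for each element $e$, one for each triple $F$, and one more:
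$$x_e=\xi_e,\qquad x_F=\sum_{e\in F}\xi_e+\sigma z_F,\qquad y=\sum_e\xi_e+b\sigma z.$$
Here all $\xi_e$, $z_F$ and $z$ are independent standard normals. Let $\Sigma_b$ be the covariance.

The linear map from $(\xi,(\sigma z_F)_F,b\sigma z)$ to these variables has squared Frobenius norm at most $4D$, and so does its inverse. The spectrum of $\Sigma_b$ thus lies in $[\sigma^2/(4D),4D]$. The study is given the variables divided by $D$. Since $\sigma^2=D^4/\kappa$, their covariance has spectrum in $[1/\kappa,1]$. This scaling affects neither relative norms nor divergences.

The contrast $y-\sum_ex_e$ has variance $b^2\sigma^2$. By (F3), no estimate is accurate for both values of $b$.

**The reduction.** Draw $b$ uniformly, simulate the study, and accept if its output is accurate. Accuracy is an exact rational test, because $\|E\|_\Sigma^2=\operatorname{tr}[(\Sigma^{-1}E)^2]$. Each scaled variable has variance at least $D^{-2}$, so it is unlikely to lie very near a rounding boundary. Generating the normals to polynomially many bits therefore reproduces the rounded data within total variation $0.01$.

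**Yes instances.** Let $\mathcal F_0$ be an exact cover. Consider the contrasts
$$x_e,\qquad\sigma^{-1}\Big(x_F-\sum_{e\in F}x_e\Big)=z_F,\qquad\sigma^{-1}\Big(y-\sum_{F\in\mathcal F_0}x_F\Big)=bz-\sum_{F\in\mathcal F_0}z_F .$$
Their supports have sizes $1$, $4$ and $w+1$, so any two fit in one pattern. They are the image of a standard normal vector under a matrix $M$ with $\|M\|_F^2\le2D$ and $\|M^{-1}\|_F^2\le2D$. Lemma A.1, with $\chi=4D^2$ and $K\le D^2/2$, gives $\Phi\le8D^8\le D^9$. The reduction accepts with probability at least $0.74$.

**No instances.** A pattern without $y$ has the same law for both values of $b$. A pattern with $y$ has at most $w+4$ other variables, so some $\xi_e$ occurs in none of them. The conditional variance of $y$ given those variables is then at least one. Since $\Sigma_2-\Sigma_1$ has the single nonzero entry $3\sigma^2$, at $(y,y)$,
$$\|(\Sigma_2-\Sigma_1)_S\|_{(\Sigma_1)_S}\le3\sigma^2.$$
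By (F4) and the chain rule, $\kappa^2/D^{10}$ adaptively chosen instances have total divergence at most
$$\frac{9\sigma^4}{4}\cdot\frac{\kappa^2}{D^{10}}=\frac9{4D^2}.$$
By Pinsker's inequality, the two data laws are within total variation $0.07$. The reduction accepts with probability at most $\frac12(1+0.07)+0.01<0.55$.

Repeating the reduction separates the two cases, so $\mathrm{NP}\subseteq\mathrm{BPP}$. □
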